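# Known-covariance power with fewer observations than dimensions, when the inverse covariance matrix lies in a known linear space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the mean of a $p$-variate normal distribution is zero, using $N$ observations. The covariance matrix $\Sigma$ is unknown, but $\Sigma^{-1}$ lies in a known linear space of dimension $d$, as in a Gaussian graphical model. No bound is placed on the eigenvalues of $\Sigma$. We define a sample distance from the density of the sufficient statistic. If $p\to\infty$ and $N-1\ge216\sqrt d\log p$, its null distribution is asymptotically $\chi^2_p$. The resulting test is then asymptotically at least as powerful as the chi-square test that knows $\Sigma$, uniformly over all means and all covariances in the model. For lattices of fixed dimension at least two, the sample size is optimal up to the logarithm. An exact-level version, two-sample and MANOVA tests, and confidence regions are also given. The statistic has a closed form for decomposable graphs; no efficient algorithm is claimed in general.

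*Key words and phrases:* Gaussian graphical model, Hotelling's $T^2$, linear concentration model, Mahalanobis distance, minimax power, singular Wishart.

## 1. Introduction

An expression study measures thousands of correlated genes on a few dozen subjects. If the covariance matrix were known, a shift in the mean would be tested with

$$Q=N\bar x'\Sigma^{-1}\bar x .$$

This statistic uses all the correlations. Its power depends only on $\delta^2=N\mu'\Sigma^{-1}\mu$, and no test of the same level has larger minimum power at a given $\delta$. We ask how many observations are needed to obtain this power without knowing $\Sigma$.

Hotelling's test requires $N>p$, and it loses power when $p/N$ is not small (Bai and Saranadasa (1996)). For $N\le p$, Dempster (1958) and Srivastava and Du (2008) use distances that ignore the correlations. Srivastava (2007) brings the correlations back through the Moore–Penrose inverse. Later proposals use ridge or nonlinear shrinkage (Li *et al.* (2020), Robinson and Latimer (2025)).

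Srivastava (2007, Section 2.1) also notes that no nontrivial affine invariant test exists when $N\le p$. In fact, by the Hunt–Stein argument, every test then has trivial minimum power at every $\delta$. Some knowledge of $\Sigma$ is therefore indispensable. Cai *et al.* (2014), for example, assume bounded eigenvalues and use a consistent estimate of a sparse $\Sigma^{-1}$.

We assume that $\Sigma^{-1}$ lies in a known linear space of dimension $d$ (Anderson (1970)). The main example is the graphical model of Dempster (1972), where $d$ is the number of vertices plus the number of edges. For genes, the graph may come from a known pathway (Massa *et al.* (2010)).

Existing theory for these models does not answer our question. Learning the distribution in total variation takes of order $d$ observations (Devroye *et al.* (2020)). The maximum likelihood estimate can exist with very few, four being enough for any planar graph, but existence gives no guarantee of power (Uhler (2012), Gross and Sullivant (2018), Bernstein *et al.* (2021)). Step-down regressions in the manner of Roy (1958) can be run on a decomposable cover of the graph. They need more observations than the treewidth, which can be of order $p$ even when every vertex has three neighbours.

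We show that, for normal data, **a sample size of order $\sqrt d\log p$ gives asymptotically the power of $Q$ in every such model**. The result is uniform in the direction and size of $\mu$ and in the condition number of $\Sigma$. For a graph of bounded degree, the sample size is of order $\sqrt p\log p$, far too small to learn the distribution.

The proof has two parts. First, a backward difference of the logarithm of the base density of the sufficient statistic can hardly underestimate $Q$, whatever the mean. Second, it does not appreciably overestimate $Q$ under the hypothesis. This requires showing that $d$ linear functionals of a singular Wishart matrix have a smooth joint law when the degrees of freedom are only of order $\sqrt d\log d$.

Several ingredients are borrowed. Ratios of base densities are classical in unbiased estimation (Washio *et al.* (1956)). The weights in Lemma A.2 are modelled on the change of density of Lewis (1978). Lemma A.3 uses the integration by parts of Malliavin calculus. The square root of the number of constraints is familiar from the rank bound of Barvinok (1995) and Pataki (1998).

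Section 2 treats one sample, Section 3 several samples, and Section 4 confidence regions. Section 5 gives graphs for which the sample size is optimal up to a logarithm, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. One-sample problem

Let $x_1,\dots,x_N$ be independent $N_p(\mu,\Sigma)$ vectors, $p\ge2$, with sample mean $\bar x$ and sample covariance matrix $S$. We test $H:\mu=0$. Put

$$n=N-1,\qquad V=nS,\qquad B=N\bar x\bar x' .$$

Then $Q=\operatorname{tr}\Sigma^{-1}B\sim\chi^2_p(\delta^2)$. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean (Frobenius) norm and inner product.

A *model* is a linear space $L$ of symmetric $p\times p$ matrices that contains a positive definite matrix. Write $d=\dim L$. We say that $\Sigma$ is in the model if $\Sigma$ is positive definite and $\Sigma^{-1}\in L$. The model of a graph consists of the matrices whose off-diagonal entries vanish outside its edges.

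For a space $M$ of symmetric matrices with orthonormal basis $E_1,E_2,\dots$, define

$$\rho_0(M)=\max_P\frac{\sum_i\|PE_iP\|^2}{\operatorname{rank}P},\qquad \rho(L)=\sup_\Sigma\rho_0(\Sigma^{1/2}L\Sigma^{1/2}).\tag{2.1}$$

Here $P$ runs over the nonzero orthogonal projections of $\mathbb R^p$, and $\Sigma$ runs over the model. Thus $\rho$ measures how many parameters per dimension can be concentrated on a subspace. Theorem 2.1 shows that $\rho(L)\le\sqrt d$ always.

Fix a known number $r\ge\max\{\rho(L),1\}$, for example $r=\sqrt d$. We assume throughout Sections 2–4 that

$$n\ge72r\log(3d),\tag{2.2}$$

and we put

$$\kappa=\Big(\frac{r+1}n\Big)^{1/4},\qquad s=\frac1{\kappa\sqrt p},\qquad \varepsilon=14\kappa+2d\,e^{-n/(72r)}.\tag{2.3}$$

Since $d\le p(p+1)/2$, condition (2.2) holds eventually, and $\kappa,\varepsilon\to0$, whenever

$$p\to\infty,\qquad n\ge216\,r\log p .\tag{2.4}$$

Choose a basis $A_1,\dots,A_d$ of $L$ and let $t(V)=(\operatorname{tr}A_iV)_{i\le d}$. The pair $(\bar x,t(V))$ is sufficient. Consider the image of Lebesgue measure on $\mathbb R^{p\times n}$ under $Y\mapsto t(YY')$. It is finite on bounded sets because $L$ contains a positive definite matrix. By Lemma A.3 it has a density $h$, which we take to be finite everywhere. The function $h$ involves no unknown parameter.

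We define the sample squared distance by

$$D^2=\frac2s\log\frac{h(t(V))}{h(t(V-sB))},\tag{2.5}$$

with $D^2=+\infty$ if the denominator vanishes. The numerator is positive with probability one. The basis and the version of $h$ affect $D^2$ only on a null event. We reject $H$ when $D^2>\chi^2_{p,\alpha}$, the upper $\alpha$ point of $\chi^2_p$.

### 2.1. Invariance and other properties of $D^2$

Let $g$ be nonsingular. Replacing $x_i$ by $gx_i$ and $L$ by $g'^{-1}Lg^{-1}$ multiplies $h$ by a constant. Hence $D^2$ is invariant under every linear transformation that preserves the model.

In three classical models, $h$ comes from a Wishart or chi-square density. Let $T^2=N\bar x'S^{-1}\bar x$, $T_D=N\bar x'\bar x/\operatorname{tr}S$, and $t_j^2=N\bar x_j^2/s_{jj}$.

| Model | $sD^2$, when finite |
|---|---|
| Unrestricted | $-(n-p-1)\log(1-sT^2/n)$ |
| Spherical | $-(np-2)\log(1-sT_D/n)$ |
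| Diagonal | $-(n-2)\sum_j\log(1-st_j^2/n)$ |

The first two are increasing functions of Hotelling's and Dempster's statistics. The third is, to first order, proportional to the distance of Srivastava and Du (2008). For a decomposable graph, $h$ is proportional to a product of terms $|V_C|^{(n-|C|-1)/2}$ over the cliques, divided by the same product over the separators (Dawid and Lauritzen (1993)).

For a graph, $\rho$ can be much smaller than $\sqrt d$. A *tree decomposition* is a cover of the vertices by sets $C_1,\dots,C_m$ with two properties. Each edge lies within one of the sets. For $j>1$, the separator $S_j=C_j\cap(C_1\cup\dots\cup C_{j-1})$ lies within one earlier set. The treewidth $w$ is the least possible value of $\max_j|C_j|-1$.

Given a decomposition, join all pairs of vertices within each separator. Let $d_0$ be the largest number of vertices plus edges that then lie in a single $C_j$.

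**Theorem 2.1.** *For every model, $\rho(L)\le\sqrt d$. For the model of a graph and any tree decomposition, $\rho(L)\le3\sqrt{d_0}$. In particular, $\rho(L)\le3(w+1)$.*

### 2.2. Distribution of $D^2$ when $\mu=0$

**Theorem 2.2.** *Assume (2.2). If $\mu=0$, then for every $\Sigma$ in the model,*

$$P\{D^2>Q+2/s\}\le\varepsilon,\qquad \sup_c\big|P\{D^2>c\}-P\{\chi_p^2>c\}\big|\le2\kappa+\varepsilon .$$

### 2.3. Distribution of $D^2$ when $\mu\ne0$

**Theorem 2.3.** *Assume (2.2). For every $\mu$, every $\Sigma$ in the model and every $c$,*

$$P\{D^2>c\}\ge P\{\chi^2_p(\delta^2)>c\}-2\kappa .$$

Let $\beta_0(\alpha,\delta)=P\{\chi_p^2(\delta^2)>\chi^2_{p,\alpha}\}$ be the power with known covariance. Let $\beta_L(\alpha,\delta)$ be the minimax power in the model. This is the supremum, over tests of level $\alpha$ throughout the model, of the infimum of the power over alternatives in the model with $N\mu'\Sigma^{-1}\mu=\delta^2$.

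**Corollary 2.1.** *Under (2.2), for $0<\alpha<1$ and all $\delta>0$,*

$$\beta_0(\alpha,\delta)-2\kappa-\frac{2\kappa+\varepsilon}\alpha\le\beta_L(\alpha,\delta)\le\beta_0(\alpha,\delta).$$

*Hence $\sup_\delta|\beta_L-\beta_0|\to0$ under (2.4), for fixed $\alpha$.*

*Proof.* Multiply the critical function of our test by $\alpha/(\alpha+2\kappa+\varepsilon)$. The resulting test has level $\alpha$ by Theorem 2.2, and Theorem 2.3 gives the lower bound. For the upper bound, fix $\Sigma$ and let $\sqrt N\Sigma^{-1/2}\mu$ be uniform on the sphere of radius $\delta$. The Neyman–Pearson test against this mixture rejects for large $Q$. ∎

### 2.4. A test whose level does not depend on the model

Split the $N-1$ independent $N_p(0,\Sigma)$ error contrasts into $y_1,\dots,y_J$, where $J=\lfloor(N-1)/2\rfloor$, and the remaining $n=N-1-J$. Form $V$ from the latter, and put $y_0=\sqrt N\bar x$. Let $D_j^2$ be (2.5) with $B=y_jy_j'$. Reject $H$ when

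$$1+\#\{j\ge1:D_j^2\ge D_0^2\}\le\alpha(J+1).\tag{2.6}$$

**Theorem 2.4.** *The test (2.6) has level at most $\alpha$ for every positive definite $\Sigma$, in the model or not. If (2.4) holds for the reduced $n$, its power is at least $\beta_0(\alpha,\delta)-o(1)$, uniformly over all $\mu$ and all $\Sigma$ in the model.*

## 3. Two samples and multivariate analysis of variance (MANOVA)

Take independent samples of sizes $N_1,\dots,N_k$ from $N_p(\mu_i,\Sigma)$, with total size $N$. We test whether the means are equal. Let $B$ and $V$ be the between and within matrices of sums of squares and products, and put

$$q=k-1,\qquad n=N-k,\qquad \delta^2=\sum_iN_i(\mu_i-\bar\mu)'\Sigma^{-1}(\mu_i-\bar\mu),$$

where $\bar\mu=\sum_iN_i\mu_i/N$. Then $Q=\operatorname{tr}\Sigma^{-1}B\sim\chi^2_{pq}(\delta^2)$. Define $\varepsilon$ and $D^2$ as before, now with

$$\kappa=\Big(\frac{r+q}n\Big)^{1/4},\qquad s=\frac1{\kappa\sqrt{pq}} .$$

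**Theorem 3.1.** *Under (2.2), Theorems 2.2 and 2.3 hold with $\chi^2_{pq}$ in place of $\chi^2_p$, and with equality of the means as the hypothesis.*

The errors tend to zero under (2.4) if also $q/n\to0$. The two-sample problem is the case $q=1$.

## 4. Confidence regions

In the one-sample problem, let $D^2(\mu_0)$ be (2.5) with $B=N(\bar x-\mu_0)(\bar x-\mu_0)'$. Consider the region

$$\{\mu_0:D^2(\mu_0)\le\chi^2_{p,\alpha}\}.$$

For every $\Sigma$ in the model, Theorem 2.2 shows that it covers $\mu$ with probability at least $1-\alpha-2\kappa-\varepsilon$. By Theorem 2.3, its probability of covering any given false value exceeds that of the known-covariance ellipsoid by at most $2\kappa$.

## 5. Examples

We now check that the square root cannot be improved. Recall that a minor of a graph is obtained by deleting vertices and edges and contracting edges. The next bound combines the Hunt–Stein argument (see Lehmann (1959, Chapter 8)) with a construction of Colin de Verdière (1998). Kelner *et al.* (2021) use grid minors in a related way for sparse regression.

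**Proposition 5.1.** *Suppose a graph has as a minor either the complete graph on $k$ vertices or the $2k\times2k$ grid. If $N\le k$, then its model has $\beta_L(\alpha,\delta)=\alpha$ for every $\delta>0$.*

We use three facts about minors.

- A cubical lattice with $p$ vertices and fixed dimension at least three has a complete minor of order at least $c\sqrt p$ (Wood (2011)).
- So does a random regular graph of fixed degree at least three, with probability tending to one (Fountoulakis *et al.* (2009)).
- A planar graph of treewidth at least $6\ell$ has an $\ell\times\ell$ grid minor (Robertson *et al.* (1994)).

These facts, Theorem 2.1 and Corollary 2.1 give the following table. The positive constants $c,C$ depend at most on the fixed dimension or degree.

| Graph | $\beta_L=\alpha$ at every distance | $\beta_L-\beta_0\to0$ uniformly |
|---|---|---|
| Lattice of fixed dimension $\ge2$ | $N\le c\sqrt p$ | $N\ge C\sqrt p\log p$ |
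| Typical regular graph of fixed degree $\ge3$ | $N\le c\sqrt p$ | $N\ge C\sqrt p\log p$ |
| Planar graph of treewidth $w\ge1$ | $N\le w/12$ | $N\ge Cw\log p$ |
| Decomposable graph with largest clique $k$ | $N\le k$ | $N\ge Ck\log p$ |

In each row, a factor of order $\log p$ in the sample size takes the minimax power from trivial to its known-covariance value.

## 6. Concluding remarks

For normal data in a linear concentration model with $d$ parameters, ignorance of $\Sigma$ costs asymptotically no minimax power once $N$ is a sufficiently large multiple of $\sqrt d\log p$. In the unrestricted model $\sqrt d$ is of order $p$, which agrees with the classical requirement $N>p$.

The results have limits. The space $L$ must be known. The constants are large, so the calibration (2.6) is preferable in finite samples. We have not determined whether the logarithm can be removed, or whether $\rho$ is a lower bound on the sample size for every graph. For a non-decomposable graph, $h$ is an integral over the solutions of $d$ quadratic equations, and we do not give an efficient way to evaluate it.

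## Appendix A: Proofs

**Lemma A.1.** *Let $M$ be a space of symmetric matrices with orthonormal basis $E_1,\dots,E_d$. Then $\rho_0(M)\le\sqrt d$. Moreover, in any orthonormal coordinates, the numbers $\ell_{ab}=\sum_i(E_i)_{ab}^2$ satisfy*

$$\sum_{a,b}\ell_{ab}\min(u_a,u_b)\le\rho_0(M)\sum_au_a\qquad\text{for all }u_a\ge0.\tag{A.1}$$

*Proof.* The sum $\sum_i\|PE_iP\|^2$ is the trace of the product of two orthogonal projections on the symmetric matrices: the projection onto $M$, and $A\mapsto PAP$. If $P$ has rank $v$, this trace is at most $\min(d,v^2)\le v\sqrt d$. For (A.1), apply (2.1) to the projection onto the coordinates $\{a:u_a>\tau\}$ and integrate over $\tau>0$. ∎

The same description shows that $\sum_i\|PE_iP\|^2$ increases with $M$ and is additive over orthogonal sums of spaces.

**Proof of Theorem 2.1.** The first assertion is in Lemma A.1. For the second, complete the separators, fix $\Sigma$ in the model, and let $f_1,\dots,f_p$ be the columns of $\Sigma^{1/2}$. With $S_1$ empty, put

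$$F_j=\operatorname{span}\{f_i:i\in C_j\},\qquad F_j^-=\operatorname{span}\{f_i:i\in S_j\},\qquad I_j=F_j\ominus F_j^- .$$

By the Markov property, the variables in $C_j$ are independent of those in the earlier sets, given those in $S_j$. Hence $I_j$ is orthogonal to $F_1+\dots+F_{j-1}$, and the spaces $I_j$ form an orthogonal decomposition of $\mathbb R^p$. Let $P_j$ be the projection onto $I_j$.

Let $L_j$ be spanned by the matrices $f_af_b'+f_bf_a'$ belonging to the vertices and edges in $C_j$. Put $M_j=P_jL_jP_j$, and let $M_j^-$ be spanned by the matrices $ev'+ve'$ with $e\in I_j$ and $v\in F_j^-$.

An element of $L_j$ is the sum of an element of $M_j$, an element of $M_j^-$, and a symmetric matrix with range in $F_j^-$. The last belongs to an earlier $L_i$, because $S_j$ is complete and lies in an earlier set. By induction,

$$\Sigma^{1/2}L\Sigma^{1/2}\subset\bigoplus_j(M_j\oplus M_j^-),$$

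and this sum is orthogonal. Fix a projection $P$. We bound the contribution of each summand to $\sum_i\|PE_iP\|^2$.

For $M_j$, use coordinates that diagonalize $P_jPP_j$, with eigenvalues $u_a\in[0,1]$. The contribution is $\sum\ell_{ab}u_au_b$. Since $\dim M_j\le d_0$, Lemma A.1 bounds it by $\sqrt{d_0}\operatorname{tr}PP_j$.

For $M_j^-$, use the basis $(ev'+ve')/\sqrt2$, where $e$ and $v$ run over orthonormal bases of $I_j$ and $F_j^-$. The contribution is

$$\sum_{e,v}\big(\|Pe\|^2\|Pv\|^2+\langle Pe,v\rangle^2\big)\le(|S_j|+1)\operatorname{tr}PP_j .$$

Now $|S_j|(|S_j|+1)/2\le d_0$ gives $|S_j|+1\le2\sqrt{d_0}$. Summing over $j$ yields the bound $3\sqrt{d_0}\operatorname{rank}P$. Finally, a decomposition of width $w$ has $d_0\le(w+1)^2$. ∎

The next lemma finds a weighting under which no direction carries too many parameters.

**Lemma A.2.** *Let $\dim M=d$ and $\rho_0(M)\le r$. There are a matrix $0\prec W\preceq I$ and a basis $A_1,\dots,A_d$ of $M$ such that the matrices $C_i=W^{1/2}A_i$ satisfy*

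$$\langle C_i,C_k\rangle=1_{\{i=k\}},\qquad\sum_iC_iC_i'\preceq4rI,\tag{A.2}$$

*and such that*

$$\sum_i\|A_i\|^2\le4rp,\qquad\sum_i(\operatorname{tr}A_i)^2\le2p.\tag{A.3}$$

*Proof.* For $W\succ0$, let $\gamma_1,\dots,\gamma_d$ be the eigenvalues of the quadratic form $A\mapsto\operatorname{tr}AWA$ on $M$, with orthonormal eigenvectors $E_i$. Define

$$F(W)=\sum_i\log\gamma_i+4r(\operatorname{tr}W-\log\det W).$$

Use coordinates in which $W=\operatorname{diag}(1/x_1,\dots,1/x_p)$. Then $\gamma_i$ is the average of the numbers $(1/x_a+1/x_b)/2$ with weights $(E_i)_{ab}^2$. Each of these numbers is at least $1/\{2\min(x_a,x_b)\}$. Jensen's inequality and (A.1) give

$$\sum_i\log\gamma_i\ge-d\log2-r\sum_a\log^+x_a,\qquad\sum_i\gamma_i^{-1}\le2r\operatorname{tr}W^{-1}.\tag{A.4}$$

Therefore

$$F(W)\ge-d\log2+r\sum_a\big(4/x_a+4\log x_a-\log^+x_a\big).$$

Each summand is bounded below, and it tends to infinity as $x_a\to0$ or $x_a\to\infty$. So $F$ attains its minimum at some $W\succ0$.

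At this $W$, put $A_i=\gamma_i^{-1/2}E_i$. The $C_i$ are then orthonormal. The first term of $F$ is a log determinant, and its derivative in a symmetric direction $H$ is $\operatorname{tr}(H\sum_iA_i^2)$. Stationarity gives

$$\sum_iA_i^2=4r(W^{-1}-I).\tag{A.5}$$

Thus $W\preceq I$ and $\sum_iC_iC_i'=4r(I-W)$, which proves (A.2).

Take the trace in (A.5) and use (A.4):

$$4r(\operatorname{tr}W^{-1}-p)=\sum_i\|A_i\|^2=\sum_i\gamma_i^{-1}\le2r\operatorname{tr}W^{-1}.$$

Hence $\operatorname{tr}W^{-1}\le2p$, and the first part of (A.3) follows. The second part is Bessel's inequality, since $\operatorname{tr}A_i=\langle C_i,W^{-1/2}\rangle$. ∎

**Lemma A.3.** *Take the basis of Lemma A.2, with $r\ge1$ and $n\ge72r\log(3d)$. Let $Z$ be a $p\times n$ matrix of independent standard normal variables, and let $T=(\operatorname{tr}A_iZZ')_{i\le d}$. Then $T$ has a density. For every $b\in\mathbb R^d$, the total variation distance between the laws of $T$ and $T+b$ is at most*

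$$3\|b\|/\sqrt n+d\,e^{-n/(72r)} .$$

*Proof.* For $u\in\mathbb R^d$, put $C_u=\sum_iu_iC_i$, so that $\|C_u\|=\|u\|$. Let $R=R(Z)$ be the linear map $u\mapsto C_uZ$, and let $G=R'R$.

*Step 1: the smallest eigenvalue of $G$.* We have $G=\sum_{j\le n}G_j$, where $(G_j)_{ik}=z_j'C_i'C_kz_j$ and $z_j$ is the $j$-th column of $Z$. The $G_j$ are independent and positive semidefinite, with mean $I$.

For any square matrix $K$, we have $E(z_j'Kz_j)^2\le(\operatorname{tr}K)^2+2\|K\|^2$. Hence, by (A.2),

$$E\,u'G_j^2u=\sum_iE(z_j'C_i'C_uz_j)^2\le\|u\|^2+2\sum_i\|C_i'C_u\|^2\le9r\|u\|^2 .$$

For $\tau>0$ it follows that $Ee^{-\tau G_j}\preceq(1-\tau+9r\tau^2/2)I$. Repeated use of the Golden–Thompson inequality, as in Ahlswede and Winter (2002), gives

$$E\operatorname{tr}e^{-\tau G}\le d\exp\{n(-\tau+9r\tau^2/2)\}.$$

Markov's inequality with $\tau=1/(18r)$ yields

$$P\{\lambda_{\min}(G)\le n/2\}\le d\,e^{-n/(72r)}<1.\tag{A.6}$$

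In particular, the polynomial $\det G$ is not identically zero. The gradients $2A_iZ$ of the coordinates of $T$ are therefore linearly independent almost everywhere. So preimages of null sets under $T$ are null, and $T$ has a density.

*Step 2: a vector field that moves $T$ in the direction $b$.* On the set where $\lambda_{\min}(G)\ge n/4$, put

$$u=G^{-1}b,\qquad\eta=Ru,\qquad\xi=\tfrac12W^{1/2}\eta .$$

The derivative of $T_i$ along $\xi$ is

$$2\langle A_iZ,\xi\rangle=\langle C_iZ,\eta\rangle=(Gu)_i=b_i.\tag{A.7}$$

Also $\|u\|\le4\|b\|/n$ and $\|\eta\|^2=b'G^{-1}b\le4\|b\|^2/n$.

Let $\Pi=RG^{-1}R'$, an orthogonal projection. The derivative of $\eta$ in a direction $H\in\mathbb R^{p\times n}$ is

$$(I-\Pi)(C_uH)-RG^{-1}\big(\langle H,C_i'\eta\rangle\big)_{i\le d}.$$

The two terms are orthogonal. As linear maps of $H$, their squared Hilbert–Schmidt norms are at most $n\|u\|^2$ and $(4/n)\sum_i\|C_i'\eta\|^2\le16r\|\eta\|^2/n$, respectively. Since $n\ge72r$,

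$$\|\nabla\eta\|^2\le\Big(\frac{16}n+\frac{64r}{n^2}\Big)\|b\|^2\le\frac{17\|b\|^2}n.\tag{A.8}$$

*Step 3: integration by parts.* The function $\sigma(Z)=\lambda_{\min}(G)^{1/2}=\min_{\|u\|=1}\|C_uZ\|$ is 1-Lipschitz. Let $\psi$ equal $0$ for $\sigma\le\sqrt n/2$, equal $1$ for $\sigma\ge\sqrt{n/2}$, and be linear in $\sigma$ in between. Then $\|\nabla\psi\|\le5/\sqrt n$.

The field $v=\psi\xi$, extended by zero, is Lipschitz. By $W\preceq I$, (A.8) and $n\ge72$,

$$\|v\|^2\le\frac{\|b\|^2}n,\qquad\|\nabla v\|^2\le\frac14\Big(\sqrt{17}+\frac{10}{\sqrt n}\Big)^2\frac{\|b\|^2}n\le\frac{8\|b\|^2}n .$$

Put $\Delta=\langle Z,v\rangle-\operatorname{div}v$. The Gaussian divergence inequality states that $E\Delta^2\le E\|v\|^2+E\|\nabla v\|^2$ (Nualart (2006, Section 1.3)). Thus $E|\Delta|\le3\|b\|/\sqrt n$.

Let $\phi:\mathbb R^d\to[0,1]$ be smooth with bounded gradient. By (A.7) and integration by parts,

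$$\frac d{d\tau}E[\psi\,\phi(T+\tau b)]=E\langle v,\nabla_Z\,\phi(T+\tau b)\rangle=E[\Delta\,\phi(T+\tau b)].$$

Integrating over $0\le\tau\le1$ gives

$$|E\phi(T+b)-E\phi(T)|\le E|\Delta|+P\{\psi<1\}.$$

Now use (A.6) and take the supremum over $\phi$. ∎

**Proof of Theorems 2.2, 2.3 and 3.1.** We treat general $q$; the one-sample problem has $q=1$. In canonical form,

$$V=\Sigma^{1/2}ZZ'\Sigma^{1/2},\qquad B=\Sigma^{1/2}UU'\Sigma^{1/2}.$$

Here $U$ is $p\times q$ and independent of $Z$. Its entries are independent normal variables of unit variance, and $\|EU\|=\delta$.

Apply Lemma A.2 to $M=\Sigma^{1/2}L\Sigma^{1/2}$. Since $D^2$ does not depend on the basis of $L$, we may use the basis $\Sigma^{-1/2}A_i\Sigma^{-1/2}$. Then $t(V)$ is the vector $T$ of Lemma A.3.

Because $\Sigma^{-1}\in L$, there is a linear functional $\lambda$ with $\lambda(t(A))=\operatorname{tr}\Sigma^{-1}A$ for all symmetric $A$. The density of $T$ is therefore $f(u)=\text{const}\cdot h(u)e^{-\lambda(u)/2}$. With $b=s\,t(B)$ we have $\lambda(b)=sQ$, and so

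$$D^2=Q+\frac2s\log\frac{f(T)}{f(T-b)}.\tag{A.9}$$

For $\nu\ge2$, the density of $\chi^2_\nu$ is at most $\nu^{-1/2}$. This is immediate for $\nu=2$, and follows from Stirling's inequality for $\nu\ge3$. A noncentral chi-square law is a mixture of central ones with at least as many degrees of freedom. Hence the density of $Q$ is at most $(pq)^{-1/2}=s\kappa$.

*Lower bound, for arbitrary means.* Given $U$, the vector $b$ is fixed and $E[f(T-b)/f(T)\mid U]\le1$. By (A.9) and Markov's inequality, on the event $Q>c$,

$$P\{D^2\le c\mid U\}\le e^{-s(Q-c)/2}.$$

Consequently,

$$P\{D^2\le c,\ Q>c\}\le s\kappa\int_0^\infty e^{-sx/2}\,dx=2\kappa .$$

This proves Theorem 2.3 and its MANOVA version.

*Upper bound, under the hypothesis.* Now $EU=0$ and $b_i=s\operatorname{tr}A_iUU'$. By (A.3),

$$E\|b\|^2=s^2\sum_i\{q^2(\operatorname{tr}A_i)^2+2q\|A_i\|^2\}\le8s^2pq(r+q)=8n\kappa^2 .$$

Given $U$,

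$$P\{f(T)>e\,f(T-b)\mid U\}\le(1-e^{-1})^{-1}\int\{f(u)-f(u-b)\}_+\,du .$$

The integral is the total variation distance in Lemma A.3. Averaging over $U$ and using (A.9), we get

$$P\{D^2>Q+2/s\}\le(1-e^{-1})^{-1}\big(3\sqrt8\,\kappa+d\,e^{-n/(72r)}\big)\le\varepsilon .$$

It follows that

$$P\{D^2>c\}\le P\{Q>c-2/s\}+\varepsilon\le P\{Q>c\}+2\kappa+\varepsilon .$$

Together with the lower bound, this proves Theorem 2.2 and its MANOVA version. ∎

**Proof of Theorem 2.4.** Under $H$, the variables $D_0^2,\dots,D_J^2$ are exchangeable for every $\Sigma$. This gives the level.

For the power, fix $\alpha'<\alpha$, and put $c=\chi^2_{p,\alpha'}$ and $Q_j=y_j'\Sigma^{-1}y_j$. Counting over $j\ge1$,

$$\#\{D_j^2>c\}\le\#\{Q_j>c-2/s\}+\#\{D_j^2>Q_j+2/s\}.$$

The first term on the right is binomial, with success probability at most $\alpha'+2\kappa$. The second has mean at most $\varepsilon J$, by Theorem 2.2. So the left side is at most $\alpha(J+1)-1$ with probability tending to one, uniformly in $\Sigma$.

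On that event, $D_0^2>c$ implies rejection. By Theorem 2.3, the power is at least $\beta_0(\alpha',\delta)-o(1)$. The chi-square test is most powerful among tests based on $Q$, so $\beta_0(\alpha',\delta)\ge(\alpha'/\alpha)\beta_0(\alpha,\delta)$. Let $\alpha'\uparrow\alpha$. ∎

**Proof of Proposition 5.1.** The constant test gives $\beta_L\ge\alpha$. For the reverse inequality, note that $\beta_L$ is unchanged by a linear change of variables, and cannot decrease on passing to a submodel.

*Step 1: restriction to a null space.* Let $A_0\in L$ be positive semidefinite with null space $K\ne\{0\}$. Let $L|_K$ be the space of restrictions to $K$ of the quadratic forms in $L$. We claim that

$$\beta_L\le\beta_{L|_K}.\tag{A.10}$$

Choose coordinates in which $A_0=0\oplus I$, and put $g_\tau=I\oplus\tau I$. Let $\Psi\in L|_K$ be positive definite, and let $A\in L$ restrict to $\Psi$. For large $\tau$, the matrix $A+\tau^2A_0$ is positive definite.

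Suppose $x$ has this inverse covariance and mean $(\mu_1,0)$. Then $\delta^2=N\mu_1'\Psi\mu_1$. The vector $g_\tau x$ has the same mean, and its inverse covariance tends to $\Psi\oplus I$. Thus its density converges in $L^1$.

Given a level $\alpha$ test $\phi$, take a weak-star limit point of the tests $X\mapsto\phi(g_\tau^{-1}X)$, and integrate out the standard normal coordinates. The result is a level $\alpha$ test for $L|_K$ whose minimum power is no smaller than that of $\phi$. This proves (A.10).

*Step 2: reduction to the unrestricted model.* Represent a minor by disjoint connected sets of vertices. Let $A_0$ be the sum of $(x_a-x_b)^2$ over edges within these sets and of $x_a^2$ over unused vertices. Then $L|_K$ contains the model of the minor. A complete minor therefore gives the unrestricted model in dimension $k$.

For the grid, consider the graph with vertices $(i,j)$, where $i,j\ge0$ and $i+j<k$, formed by the triangles $\{(i,j),(i+1,j),(i,j+1)\}$. It is a minor of the $2k\times2k$ grid: represent $(i,j)$ by the pair $(2i+j,j)$, $(2i+j+1,j)$. In its model, take

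$$A_0=\sum_{i+j\le k-2}(x_{i,j+1}-x_{i,j}-x_{i+1,j})^2 .$$

The null space has the $k$ free coordinates $x_{i,0}$, and on it $x_{i,j}=\sum_l\binom jlx_{i+l,0}$. The square $x_{i,j}^2$ contains the monomial $x_{i,0}x_{i+j,0}$, and otherwise only monomials $x_{a,0}x_{b,0}$ with $|a-b|<j$. These squares therefore span all quadratic forms in the $k$ coordinates.

In both cases, a further use of (A.10) reduces the problem to the unrestricted model in dimension $N$.

*Step 3: the unrestricted model with $p=N$.* Let the first $N-1$ rows $X_1$ of the data matrix have independent standard normal entries. Let the last row be

$$x'=\gamma'X_1+\sigma(z'+\zeta\delta N^{-1/2}\mathbf 1'),$$

where $z$ is standard normal and $\zeta$ is a fair random sign. Given $(\gamma,\sigma,\zeta)$, this is a normal sample with $N\mu'\Sigma^{-1}\mu=\delta^2$.

Let $\hat\gamma$ be the least squares coefficient of $x$ on the rows of $X_1$. Let $e$ be the component of $x$ along a unit vector, determined by $X_1$, that is orthogonal to those rows. The data are equivalent to $(X_1,\hat\gamma,e)$. The law of $(X_1,\hat\gamma-\gamma,e)$ does not involve $\gamma$. Given $X_1$, the law of $e/\sigma$ is symmetric and does not involve $\sigma$.

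Take $\gamma$ uniform on a ball of radius $R_1$, and $\log\sigma$ uniform on $[-R_2,R_2]$. Let $R_1\to\infty$ and then $R_2\to\infty$. A fixed shift changes these uniform laws by $o(1)$ in total variation. By dominated convergence, the law of

$$(X_1,\ \hat\gamma,\ \operatorname{sign}e,\ \log|e|)$$

is within $o(1)$ of the product of the law of $X_1$, the uniform law on the ball, a fair sign, and the uniform law on the interval. The same product law arises when $\delta=0$. So every level $\alpha$ test has average power at most $\alpha+o(1)$ against these alternatives. ∎
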